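\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{dfn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\n}[1]{\lVert#1\rVert}
\newcommand{\la}[1]{\langle#1\rangle}
\newcommand{\G}{\mathcal{G}_{\rho}^{\lambda}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\sgn}{sgn}

\title{\Large A Short Proof of the Error Bound for Statistical Inverse
Problems on Uniformly Convex Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}
Joseph and Rajan proved a high probability error bound for Tikhonov
regularization of $Au=g$ in a $q$-uniformly convex Banach space, when $g$ is
known through random noisy samples. We give a short proof of their theorem, with
the same constants and fewer hypotheses. The empirical and the population
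minimizer are compared with one common point of the segment joining them. When
the two comparisons are added, the subgradient of the penalty cancels and never
has to be identified. The proof therefore needs no reproducing kernel,
subdifferential calculus, optimality condition or vector-valued integral.
Hoeffding's inequality on a single net completes it. An example shows that the
covering condition cannot simply be deleted.

\medskip
\noindent\textbf{Keywords:} Inverse problem $\cdot$ Statistical learning $\cdot$
Uniform convexity $\cdot$ Regularization $\cdot$ Covering number

\section{Introduction}

A linear inverse problem asks for the solution $u$ of
\[Au=g\]
when only an inexact version of $g$ is available. If the inverse of $A$ is not
continuous, one stabilizes the problem, for instance by minimizing a misfit plus
a penalty \cite{EHN}. In the statistical version, the data are $m$ independent
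samples $(x_i,y_i)$ from an unknown distribution $\rho$, and the target is a
minimizer $u_\rho$ of the risk
\[\int|y-(Au)(x)|^p\,d\rho,\qquad p>1.\]
The question is how far the regularized solution lies from $u_\rho$ with a
prescribed probability.

For Hilbert spaces and $p=2$, optimal rates were found by Blanchard and M\"ucke
\cite{BM}. Sheng and Ye \cite{SY} treated the direct problem in reproducing
kernel Banach spaces, using uniform convexity and covering numbers. Joseph and
Rajan \cite[Theorem 1]{JR} extended that approach to general $A$ and $p$. Their
proof makes the range of $A$ a reproducing kernel Banach space and then passes
through seven lemmas. The subdifferential of the risk is computed as an integral
with values in the dual space. The sum rule then identifies a particular
subgradient of the penalty, and this representation gives a stability estimate.
The proof ends with a compactness lemma, a uniform deviation theorem and a bound
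for the root of an auxiliary equation. The sequel \cite{JR2} keeps the
subdifferential lemmas, and its Theorem 4 states a bound with no covering
condition. That bound fails for $q>2$ (see Section \ref{sec5}), so it does not
provide a shortcut.

The point of this paper is that the subgradient need not be identified. Take any
point strictly between the empirical and the population minimizer, and any
subgradient of the penalty there. The two minimizers lie in opposite directions
from that point. Hence the subgradient enters their minimality inequalities with
opposite signs, and it cancels. This gives the stability estimate directly from
the definitions, in place of Proposition 1 and Lemmas 4--6 of \cite{JR}. We then
fix the radius of the net in advance, so that one union bound replaces Lemmas
7--10 of \cite{JR}.

The outline, stability followed by covering, is that of \cite{SY,JR}, and the
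stability estimate itself is known. Versions of it are derived from representer
theorems in \cite[Chapter 5]{SC} and, for Banach spaces and with no kernel or
injectivity, in \cite{CSV}. Closest to our argument are those of Bousquet and
Elisseeff \cite{BE}, who compare two regularized minimizers with points of the
segment between them, and of Milz \cite{Milz}, who adds two first-order
optimality conditions in a Hilbert space. Testing at an interior point and
letting it tend to an endpoint is Minty's device \cite{Minty}. The union bound
over a net is standard \cite[Chapter 3]{CZ}. Our contribution is the short proof
obtained by making both comparisons at the same point.

Section \ref{sec2} fixes the notation and the hypotheses. The results are stated
in Section \ref{sec3} and proved in Section \ref{sec4}. Section \ref{sec5}, which
the proofs do not use, illustrates the role of the covering condition.

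\section{Problem setting}\label{sec2}

Let $(B_1,\n\cdot)$ be a real Banach space and let $A$ be a linear map from $B_1$
to the measurable real functions on a measurable space $X$. Fix $M,\lambda>0$ and
$p,q>1$, and put $Z=X\times[-M,M]$. The sample $z=(z_1,\dots,z_m)$, with
$z_i=(x_i,y_i)$, is drawn independently from a probability measure $\rho$ on $Z$.
Its empirical measure is denoted by $\gamma_z$. As in \cite{JR}, we assume that
the risk has a minimizer $u_\rho\in B_1$.

For a probability measure $\gamma$ on $Z$, let $u_\gamma^\lambda$ minimize
\[
F_\gamma(u)=\int_Z|y-(Au)(x)|^p\,d\gamma+\frac{\lambda}{q}\n u^q
\]
over $B_1$. The regularized solution is $u_z^\lambda:=u_{\gamma_z}^\lambda$.
Under the hypotheses below these minimizers exist, since $F_\gamma$ is convex,
continuous and coercive on a reflexive space
\cite[Chapter II, Proposition 1.2]{ET}.

\subsection{Definitions and basic results}

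Write $J_q(v)\subset B_1^*$ for the set of subgradients of $\frac1q\n\cdot^q$ at
$v$. It is not empty: it contains $\n v^{q-1}v^*$ whenever $\n{v^*}\le1$ and
$\la{v,v^*}=\n v$, and the Hahn--Banach theorem supplies such a $v^*$.

\begin{dfn}
The space $B_1$ is $q$-uniformly convex, with constant $c_q>0$, if
\begin{equation}\label{uc}
\tfrac1q\n u^q-\tfrac1q\n v^q\ \ge\ \la{u-v,j}+c_q\n{u-v}^q
\end{equation}
whenever $u,v\in B_1$ and $j\in J_q(v)$.
\end{dfn}

\begin{dfn}
For a set $\mathcal G$ of bounded functions, the covering number
$\mathcal N(\mathcal G,r)$ is the least number of open balls of radius $r$ in the
supremum norm, centered in $\mathcal G$, that cover $\mathcal G$.
\end{dfn}

\noindent\textbf{Notation:} For $u,v\in B_1$ and bounded measurable $h$ on $Z$,
put
\begin{gather*}
W_v(x,y)=|y-(Av)(x)|^{p-1}\sgn[y-(Av)(x)],\\
h_u(x,y)=W_{u_\rho^\lambda}(x,y)\,(Au)(x),\qquad \G=\{h_u:\n u\le1\},\\
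\Delta_z(h)=\int_Zh\,d\gamma_z-\int_Zh\,d\rho .
\end{gather*}
The only probabilistic tool in the proofs is Hoeffding's inequality
\cite[Theorem 2]{Hoeffding}: for a fixed measurable $h$ with $|h|\le C$ and for
$\epsilon>0$,
\begin{equation}\label{hoef}
\Prob\{\Delta_z(h)\ge\epsilon\}\le\exp\left(-\frac{m\epsilon^2}{2C^2}\right).
\end{equation}

\subsection{Assumptions}

Let $k,\beta,c_\beta,c_s>0$ and $s\ge0$ be constants, and set
\[\Omega=\Omega(\lambda)=k\,(M+k\n{u_\rho}+kc_\beta\lambda^\beta)^{p-1}.\]
We assume the following.
\begin{enumerate}
\item[(H1)] $|(Au)(x)|\le k\n u$ for all $u\in B_1$ and $x\in X$.
\item[(H2)] $\n{u_\rho^\lambda-u_\rho}\le c_\beta\lambda^\beta$.
\item[(H3)] $\mathcal N(\G,r)\le\exp\big(c_s(\Omega/r)^s\big)$ for all $r>0$.
\end{enumerate}
By (H1) and (H2),
\begin{equation}\label{bdd}
|h|\le k\,(M+k\n{u_\rho^\lambda})^{p-1}\le\Omega\qquad\text{for all }h\in\G.
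\end{equation}

\noindent\textbf{Remark:} The hypotheses of \cite[Theorem 1]{JR} imply ours.
Conditions (H1) and (H2) are called (A2) and (A3) there. By \eqref{bdd},
condition (H3) is the logarithmic complexity hypothesis at radius $R=\Omega$,
which is also the form in which \cite{JR} applies it. The functions $Au$ are
continuous there, hence measurable, because $(Au)(x)=\la{u,H(\cdot,x)}$ with
$x\mapsto H(\cdot,x)$ assumed continuous. We do not need that continuity, the
compactness of $X$, the injectivity of $A$, or assumption (A1) of \cite{JR} on
the dual space.

\section{Main Results}\label{sec3}

The first result is Theorem 1 of \cite{JR}, with $\log(2/\delta)$ lowered to
$\log(1/\delta)$.

\begin{theorem}\label{thm1}
Let $B_1$ be $q$-uniformly convex and assume (H1)--(H3). For every $m\ge1$ and
$\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{main}
\n{u_z^\lambda-u_\rho}\le
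\left(\frac{4p\Omega\tau}{\lambda c_q}\right)^{\frac1{q-1}}+c_\beta\lambda^\beta,
\end{equation}
where
\[
\tau=\max\left[\left(\frac{\log(1/\delta)}{m}\right)^{\frac12},
\left(\frac{c_s}{m}\right)^{\frac1{2+s}}\right].
\]
\end{theorem}

\noindent The other two results of \cite{JR} also hold under these hypotheses.

\begin{theorem}\label{thm2}
In Theorem \ref{thm1}, one may take $\tau=(c_s/m)^{1/(2+s)}$ once $m$ exceeds a
threshold that depends only on $\delta$, $s$ and $c_s$.
\end{theorem}

\begin{cor}\label{cor3}
Let $B_1$ be $q$-uniformly convex and let (H1)--(H3) hold for all
$\lambda\in(0,1]$, with constants independent of $\lambda$. Fix $\delta\in(0,1)$
and choose
\[\lambda=m^{-\frac1{(2+s)(1+\beta(q-1))}}.\]
Then $\n{u_z^\lambda-u_\rho}=O(\lambda^\beta)$ with probability at least
$1-\delta$.
\end{cor}

\section{Proofs}\label{sec4}

We need one lemma, which holds for every sample.

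\begin{lemma}\label{lem}
Let $B_1$ be $q$-uniformly convex and assume (H1). Then
$w=u_z^\lambda-u_\rho^\lambda$ satisfies
\[\lambda c_q\n w^q\le p\,\Delta_z(h_w).\]
\end{lemma}

\begin{proof}
Let $0<t<1$, put $v=u_\rho^\lambda+tw$, and take any $j\in J_q(v)$. The real
function $|\cdot|^p$ lies above its tangent at $y-(Av)(x)$, whose slope is
$pW_v(x,y)$. With \eqref{uc}, this gives for $u=u_\gamma^\lambda$
\[
0\ge F_\gamma(u)-F_\gamma(v)\ge
-p\int_ZW_v\,A(u-v)\,d\gamma+\lambda\la{u-v,j}+\lambda c_q\n{u-v}^q .
\]
For $\gamma=\rho$ we have $u-v=-tw$; we drop the last term and divide by $t$. For
$\gamma=\gamma_z$ we have $u-v=(1-t)w$; we divide by $1-t$. The results are
\begin{align*}
0&\ge\phantom{-}p\int_ZW_v\,Aw\,d\rho-\lambda\la{w,j},\\
0&\ge-p\int_ZW_v\,Aw\,d\gamma_z+\lambda\la{w,j}+\lambda c_q(1-t)^{q-1}\n w^q .
\end{align*}
Adding them eliminates $j$:
\[\lambda c_q(1-t)^{q-1}\n w^q\le p\,\Delta_z(W_v\,Aw).\]
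Let $t\to0$. The functions $W_v\,Aw$ are uniformly bounded by (H1), and they tend
pointwise to $h_w$ because $p>1$. Bounded convergence gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
The definition of $\tau$ gives $c_s\tau^{-s}\le m\tau^2$ and
$e^{-m\tau^2}\le\delta$. By (H3), the set $\G$ is therefore covered by
$N\le e^{m\tau^2}$ balls of radius $\Omega\tau$, whose centers
$g_1,\dots,g_N\in\G$ do not depend on $z$. By \eqref{hoef} and \eqref{bdd},
\[
\Prob\Big\{\max_{l\le N}\Delta_z(g_l)\ge2\Omega\tau\Big\}
\le Ne^{-2m\tau^2}\le\delta .
\]
Take a sample outside this event. Every $h\in\G$ is within $\Omega\tau$ of some
$g_l$, so
\[\Delta_z(h)\le\Delta_z(g_l)+2\n{h-g_l}_\infty\le4\Omega\tau .\]
Since $u\mapsto h_u$ is linear, Lemma \ref{lem} yields
$\lambda c_q\n w^q\le4p\Omega\tau\n w$. Thus $\n w$ is at most the first term on
the right of \eqref{main}. The triangle inequality and (H2) finish the proof.
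\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
If $s>0$, the maximum defining $\tau$ equals its second entry as soon as
$m^s\ge c_s^{-2}(\log(1/\delta))^{2+s}$. If $s=0$, then (H3) bounds the covering
numbers independently of $r$, so $\G$ is finite. It is also convex and contains
$0$, so $\G=\{0\}$. Lemma \ref{lem} then gives $u_z^\lambda=u_\rho^\lambda$, and
the bound follows from (H2).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor3}}]
Here $m^{-1/(2+s)}=\lambda^{1+\beta(q-1)}$ and $\Omega(\lambda)\le\Omega(1)$. For
large $m$, Theorem \ref{thm2} gives, with probability at least $1-\delta$,
\[
\n{u_z^\lambda-u_\rho}\le
\Bigg[\bigg(\frac{4p\,\Omega(1)\,c_s^{1/(2+s)}}{c_q}\bigg)^{\frac1{q-1}}
+c_\beta\Bigg]\lambda^\beta .\qedhere
\]
\end{proof}

\section{Illustration}\label{sec5}

One might try to shorten the proof further by applying \eqref{hoef} directly to
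$h_w$. This is not legitimate, because $w$ depends on the sample. The following
example shows that the resulting bound, namely \eqref{main} without (H3) and
without the second entry of $\tau$, is false for every $q>2$, whatever constant
replaces $4$.

Let $X=\{1,2,\dots\}$ and $B_1=\ell^q$, which is $q$-uniformly convex \cite{Xu}.
Take $(Au)(n)=u_n$, $p=2$ and $M=k=1$. Choose $\theta$ with
\[\frac12<\frac{q}{2(q-1)}<\theta<1 .\]
Let $x=n$ with probability $\pi_n=c\,n^{-1/\theta}$, where $c<1$ is the
normalizing constant, and let $y$ be an independent fair sign. The risk is
$1+\sum_n\pi_nu_n^2$. Hence $u_\rho=u_\rho^\lambda=0$, and (H1) and (H2) hold.

Let $K$ count the integers that occur exactly once among $x_1,\dots,x_m$. In
\[\mathbb EK=\sum_nm\pi_n(1-\pi_n)^{m-1},\]
each term with $m^\theta\le n\le2m^\theta$ is at least $2^{-1/\theta}c(1-c)$. So
$\mathbb EK\ge2c'm^\theta$ for some constant $c'>0$. Changing one $x_i$ changes
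$K$ by at most $2$, so $\operatorname{Var}K\le2m$ by the Efron--Stein inequality
\cite[Theorem 3.1]{BLM}. As $\theta>1/2$, Chebyshev's inequality gives
$K\ge c'm^\theta$ with probability tending to $1$.

Now take $\lambda=m^{-1/2}$. The functional $F_{\gamma_z}$ is minimized one
coordinate at a time. At each of the $K$ integers above, the coordinate of
$u_z^\lambda$ has modulus $a\in(0,1)$, where $\sqrt m\,a^{q-1}=2(1-a)$. For large
$m$ this forces $a\le1/2$, and therefore $a^{q-1}\ge m^{-1/2}$. With probability
tending to $1$,
\[
\n{u_z^\lambda-u_\rho}\ge K^{1/q}a\ge
(c')^{1/q}\,m^{\frac\theta q-\frac1{2(q-1)}}\longrightarrow\infty .
\]
Since $m\lambda^2=1$, this rules out any estimate of the form
\[
\Prob\big\{\n{u_z^\lambda-u_\rho}>c_\beta\lambda^\beta+\epsilon\big\}
\le2\exp\big(-Cm\lambda^2\epsilon^{2(q-1)}\big),\qquad\epsilon>0,
\]
with $C>0$ independent of $m$, $\lambda$ and $\epsilon$. Theorem 4 of \cite{JR2}
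states an estimate of this form, and its hypotheses hold here with the discrete
metric on $X$ and the weak topology on $\ell^q$. There is no conflict with
Theorem \ref{thm1}. The unit vectors of $\ell^q$ give infinitely many elements of
$\G$ at mutual distance $1$, so (H3) fails.

\section{Conclusion}

The error bound of Joseph and Rajan follows from one convexity inequality, used
twice at the same point, and one union bound. The reproducing kernel structure
plays no part in it. Because the minimizers are compared only with points of the
segment between them, the same proof applies when both minimizations are
restricted to a nonempty closed convex subset of $B_1$. The rate obtained is that
of \cite{JR}, and we make no claim that it is optimal.

\end{document}
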